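\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}_0}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{End-to-End Delay in the Quasi-Birth-and-Death Model of
Mobile Ad Hoc Networks: An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
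Gao, Shen, Jiang, Takahashi and Shiratori used Quasi-Birth-and-Death (QBD)
theory to obtain a matrix formula for the expected end-to-end delay of a
two-hop relay mobile ad hoc network. This paper gives an elementary proof of
that formula, for every stable input rate, in the Markov model on which their
derivation rests. The model contains two independence assumptions: the delivery
process sees the source only through its broadcasts, and after a delivery the
copy number of the next packet is sampled afresh. Our proof needs no QBD theory.
It evaluates one matrix on two vectors, and a telescoping sum then gives the
stability condition and a scalar form of the formula. The transition
probabilities follow from symmetry. We also show that the assumptions cannot
simply be omitted. With one active cell per slot and delivery as the bottleneck,
the formula overestimates the delay of the protocol itself near capacity.
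\end{abstract}

\section{Introduction}
In a mobile ad hoc network (MANET) with two-hop relaying, a packet waits twice.
It waits at its source for access to the channel, and then it waits for one of
its carriers to meet the destination. The sum of these times, the end-to-end
delay, determines which services the network can offer.

Neely and Modiano \cite{NM} analyzed this delay in cell partitioned networks
with i.i.d.\ mobility. Gao et al.\ \cite{Gao} considered a scheme that
broadcasts each packet once, so that the number of its carriers is random. They
modeled the delivery process as a Quasi-Birth-and-Death (QBD) chain, and their
main result \cite[Theorem~2]{Gao} expresses the expected delay through the rate
matrix of that chain. QBD models have also been applied to source delay
\cite{Source} and to limited relay buffers \cite{Liu}.

The proof in \cite{Gao}, which is the only one we know, has two substantial
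parts. The transition probabilities are computed from binomial sums nested up to
three deep. The mean queue length is then taken from QBD theory \cite{LR}, using
the matrix-geometric theorem, a quadratic equation for a first passage matrix
$\mathbf{G}$, the relation of $\mathbf{G}$ to the rate matrix, and the form of
$\mathbf{G}$ when the downward block has rank one. Both parts can be replaced by
short direct arguments.

This paper contributes the following.
\begin{itemize}
\item We prove the delay and capacity theorems of \cite{Gao} in the Markov model
used there, whose two implicit independence assumptions we state as (A1) and
(A2). The proof rests on the two identities in \eqref{key}, and it quotes only
basic facts on irreducible Markov chains. It also reduces the matrix formula to
scalar sums of $n-1$ terms, where $n$ is the number of nodes.
\item We obtain all the transition probabilities from the symmetry of the nodes,
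without evaluating any binomial sum.
\item We show that the formula, which \cite{Gao} presents as exact for the
protocol, is not always exact once (A1) and (A2) are removed. It fails near
capacity when one cell is active per slot and delivery is the bottleneck. This
result is not used in the proof.
\end{itemize}

Several ingredients are classical. Lemma~\ref{source} is the discrete-time Burke
theorem \cite{HB}, which we reprove. Counting transmissions per cell and sharing
them among the nodes by symmetry is an idea used in \cite{NM}. Explicit rate
matrices of the present kind go back to Neuts' solution of the $M/PH/1$ queue
\cite{Neuts} and to Ramaswami and Latouche \cite{RL}; see also
\cite[Section~6.5.1]{ALS}. Lemma~\ref{invariant} is a direct verification in
that tradition. Our scalar formula is a discrete-time relative of Welch's result
for queues with exceptional first service \cite{Welch}.

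Section~\ref{models} describes the network, and Section~\ref{framework} sets up
its two queues. Section~\ref{main} proves the capacity and delay theorems.
Section~\ref{scope} compares the model with the protocol, and
Section~\ref{conclusion} concludes.

\section{System Models}\label{models}
We recall the network, channel access rule and routing scheme of \cite{Gao}.

\subsection{Network Models}
\textbf{Mobility model:} A torus is divided into $m\times m$ cells and contains
$n$ nodes. In every time slot, each node occupies a uniformly random cell,
independently of the other nodes and of the past.

\textbf{Radio model:} The \emph{coverage} of a cell, or of a node in it,
consists of that cell and its eight neighbors. A transmitter can send one packet
per slot within its coverage. We take $n\ge3$ and $m\ge4$, since otherwise there
is no relay or every broadcast reaches the destination.

\textbf{Traffic model:} Every node is the source of one flow and the destination
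of another. In each slot a source independently generates a packet with
probability $\lambda\in(0,1)$. The packet can be sent from the next slot on.

\subsection{MAC Protocol}
Given a guard factor $\Delta\ge0$, let
$\alpha=\min\{\lceil(1+\Delta)\sqrt8+2\rceil,m\}$. Cells whose coordinates agree
modulo $\alpha$ form a class, and the classes take turns at being \emph{active}.
On a torus this requires $\alpha$ to divide $m$, as is implicit in \cite{Gao}.
Each slot thus has $K=m^2/\alpha^2$ active cells, with disjoint coverages. In
each occupied active cell, a uniformly chosen occupant becomes the transmitter.

\subsection{Two-Hop Relay Routing}
With probability $q\in(0,1)$, a transmitter chooses \emph{packet-broadcast}. It
then sends its oldest packet not yet broadcast, if there is one, to its whole
coverage. The source and all covered nodes other than the destination keep a
copy. Destinations request packets in order of generation, and a covered
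destination accepts the packet only if it is the requested one.

With probability $1-q$, the transmitter chooses \emph{packet-delivery}. It picks
another node of its coverage uniformly, if there is one, and passes on the
packet which that node requests, provided it has a copy. No copy is deleted
before its packet has reached the destination.

\section{Theoretical Framework}\label{framework}
This section solves the queue at the source, specifies the Markov model of
delivery, and exhibits an invariant measure for it.

\subsection{Preliminaries}
Fix a flow from $S$ to $D$. Its packets wait in the \emph{source-queue} until
they are broadcast, and then in the \emph{network-queue} until $D$ receives
them. Let $p_b$ be the probability that $S$ becomes a transmitter and chooses
packet-broadcast in a slot. Let $X(t)$ be the length of the source-queue at the
start of slot $t$, and let $d(t)\in\{0,1\}$ be the number of packets that $S$
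broadcasts in that slot.

\begin{lemma}\label{source}
The source-queue has a stationary distribution if and only if $\lambda<p_b$. In
equilibrium the $d(t)$ are i.i.d.\ Bernoulli$(\lambda)$ variables,
$\Pr\{X(t)>0\}=\lambda/p_b$, and
$\E X(t)=(\lambda-\lambda^2)/(p_b-\lambda)$.
\end{lemma}

\begin{proof}
The process $Y(t)=X(t)-d(t)$ steps up with probability $\lambda(1-p_b)$ and,
when positive, down with probability $p_b(1-\lambda)$. Let $\sigma$ be the ratio
of the first number to the second. A stationary law exists exactly when
$\sigma<1$, that is, when $\lambda<p_b$, and it is $\pi_k=(1-\sigma)\sigma^k$.
Since $X(t)$ is $Y(t-1)$ plus an independent Bernoulli$(\lambda)$ variable, its
mean is $\sigma/(1-\sigma)+\lambda=(\lambda-\lambda^2)/(p_b-\lambda)$, and
\[
\Pr\{X(t)=k+1\}=\lambda\pi_k+(1-\lambda)\pi_{k+1}=\frac{\lambda}{p_b}\,\pi_k,
\qquad k\ge0 .
\]
Hence $\Pr\{d(t)=1,\,Y(t)=k\}=\lambda\pi_k$, so $d(t)$ is Bernoulli$(\lambda)$
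and independent of $Y(t)$. This pair depends on the past only through $Y(t-1)$.
By induction, $d(1),\dots,d(t),Y(t)$ are independent.
\end{proof}

Suppose for the rest of this section that $\lambda<p_b$ and that the
source-queue is in equilibrium. Following \cite[Appendix~A]{Gao}, consider a
slot in which the source-queue is nonempty with probability $\lambda/p_b$,
independently of everything else. For this slot and $1\le j\le n-1$, define:
\begin{itemize}
\item $p_c(j)$, the probability that a broadcast, given that it occurs, leaves
$j$ copies, counting the one at $S$ and not counting $D$;
\item $p_0(j)$, the probability that $S$ broadcasts a packet, does not cover $D$
and leaves $j$ copies, together with $p_0(0)=1-\sum_{j\ge1}p_0(j)$;
\item $p_r(j)$, the probability that the requested packet is delivered to $D$
when it has $j$ copies;
\item $p_b^{\pm}(j)$ and $p_f^{\pm}(j)$, the joint probabilities, again with $j$
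copies of the requested packet, that $S$ does ($b$) or does not ($f$) broadcast
a packet and that the delivery does ($+$) or does not ($-$) occur.
\end{itemize}
The last four numbers have marginals $\lambda$ and $p_r(j)$, so
\begin{equation}\label{marginals}
\begin{gathered}
p_b^-(j)=\lambda-p_b^+(j),\qquad p_f^+(j)=p_r(j)-p_b^+(j),\\
p_f^-(j)=1-p_r(j)-p_b^-(j).
\end{gathered}
\end{equation}

\begin{lemma}\label{probabilities}
Put $e_k=(1-k/m^2)^n$, $z_k=(n/m^2)(1-k/m^2)^{n-1}$ and
\[
g(k)=Kq\,\frac{9^k-8^k}{k}\,\frac{(m^2-9)^{n-k}}{m^{2n}}.
\]
Then
\begin{align*}
p_b&=\frac{Kq}{n}(1-e_1), &
p_r(j)&=\frac{jK(1-q)}{n(n-1)}(1-e_1-z_9),\\
p_c(j)&=\binom{n-2}{j-1}\frac{g(j)+g(j+1)}{p_b}, &
p_0(j)&=\frac{\lambda}{p_b}\binom{n-2}{j-1}g(j),
\end{align*}
\begin{align*}
p_0(0)&=1-\frac{\lambda q(m^2-9)}{\alpha^2(n-1)p_b}
        \bigl\{1-(1-1/m^2)^{n-1}\bigr\},\\
p_b^+(j)&=\frac{\lambda}{p_b}\,\frac{(j-1)K(K-1)q(1-q)}{n(n-1)(n-2)}
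        (1-2e_1+e_2-z_9+z_{10}).
\end{align*}
Moreover, $p_c(j)$, $p_0(j)$, $p_b^-(j)$ and $p_f^+(j)$ are positive for
$1\le j\le n-1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{appendix}.
\end{proof}

With $K=m^2/\alpha^2$, these are the values listed in \cite[Lemma~2]{Gao}.

\subsection{QBD Modeling}
Let $L(t)$ be the length of the network-queue at the start of slot $t$, and let
$J(t)$ be the number of copies of the requested packet. The empty state is
$(0,0)$. The model of \cite{Gao} amounts to the following two rules, in which
all random choices are independent of each other and of the source-queue.
\begin{itemize}
\item[(A1)] The network-queue sees the source-queue only through $d(t)$. In a
state $(l,j)$ with $l\ge1$, a delivery occurs with probability
$p_b^+(j)/\lambda$ if $d(t)=1$, and with probability $p_f^+(j)/(1-\lambda)$ if
$d(t)=0$. In state $(0,0)$, a broadcast leads to $(1,j)$ with probability
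$p_0(j)/\lambda$, and with the remaining probability it reaches $D$ at once.
\item[(A2)] If the network-queue is nonempty at the end of a slot with a
delivery, the new value of $J$ is a fresh sample from $p_c$.
\end{itemize}
Define the row vectors $\bv=[p_c(j)]$ and $\bB_0=[p_0(j)]$ and the column vector
$\bB_2=[p_f^+(j)]^T$, all indexed by $1\le j\le n-1$. Put $\bB_1=p_0(0)$ and
\[
\bA_0=\diag(p_b^-(j)),\qquad
\bA_1=\diag(p_f^-(j))+[p_b^+(j)]^T\bv,\qquad
\bA_2=\bB_2\bv .
\]
The $d(t)$ are i.i.d.\ by Lemma~\ref{source}, so under (A1) and (A2) the pair
$(L(t),J(t))$ is a Markov chain with transition matrix
\[
\bQ=\begin{bmatrix}
\bB_1&\bB_0\\
\bB_2&\bA_1&\bA_0\\
&\bA_2&\bA_1&\bA_0\\
&&\ddots&\ddots&\ddots
\end{bmatrix}.
\]
This is the chain of \cite{Gao}, where the two rules are built into the
transition diagram and are not listed as hypotheses. It is irreducible by the
positivity in Lemma~\ref{probabilities}.

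Let $\one$ be the column vector of ones, and let $\bh=[1/p_r(j)]^T$ be the
vector of mean delivery times. Put
\[
\eta=\lambda\bv\bh=\lambda\sum_{j=1}^{n-1}\frac{p_c(j)}{p_r(j)},\qquad
\gamma=\bB_0\bh=\sum_{j=1}^{n-1}\frac{p_0(j)}{p_r(j)},
\]
and let $\bU=\bA_1+\bA_0\one\bv$ and $\bM=\bI-\bU$. By \eqref{marginals},
\begin{equation}\label{M}
\bM=\diag(p_r(j))+\bA_0-\lambda\one\bv .
\end{equation}
Applying this matrix to $\one$ and to $\bh$ gives
\begin{equation}\label{key}
\boxed{\;\bM\one=\bB_2,\qquad \bM\bh=(1-\eta)\one+\bA_0\bh .\;}
\end{equation}
The first identity solves the balance equations, and the second sums the
solution.

\begin{lemma}\label{invariant}
The matrix $\bR=\bA_0\bM^{-1}$ exists and is nonnegative. The solutions of
\begin{equation}\label{boundary}
[y_0,\by_1]=[y_0,\by_1]
\begin{bmatrix}\bB_1&\bB_0\\ \bB_2&\bA_1+\bR\bA_2\end{bmatrix}
\end{equation}
are the multiples of the positive vector given by $y_0=1$ and
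$\by_1=\bB_0\bM^{-1}$. With $\by_l=\by_1\bR^{l-1}$, the measure
$\by=(1,\by_1,\by_2,\dots)$ satisfies $\by\bQ=\by$.
\end{lemma}

\begin{proof}
Since $\bM\one=\bB_2>0$, the nonnegative matrix $\bU$ has all row sums below
$1$. Thus $\bM^{-1}=\sum_{k\ge0}\bU^k$, which gives $\bR\ge0$ and
$\bB_0\bM^{-1}\ge\bB_0>0$. The same identity gives $\bR\bB_2=\bA_0\one$, and so
$\bA_1+\bR\bA_2=\bU$.

The second block of \eqref{boundary} therefore reads $\by_1\bM=y_0\bB_0$.
Multiplying it by $\one$ gives $\by_1\bB_2=y_0(1-\bB_1)$, which is the first
block. Finally, \eqref{boundary} is the equation $\by\bQ=\by$ at levels $0$ and
$1$, and at a level $l\ge2$ we have
\[
\by_{l-1}\bA_0+\by_l\bA_1+\by_{l+1}\bA_2=\by_l\bM+\by_l\bU=\by_l .\qedhere
\]
\end{proof}

\section{Delay and Throughput Capacity}\label{main}
We quote one textbook result \cite[Chapter~3]{Bremaud}. If an irreducible Markov
chain has a stationary distribution, then every invariant measure is a multiple
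of it, and the time average of an integrable function converges almost surely to
its stationary mean.

\begin{definition}
A packet generated in slot $t$ and received in slot $t'$ has end-to-end delay
$T_e=t'-t$. We write $\E(T_e)$ for the long-run average of $T_e$ over the packets
of a flow.
\end{definition}

\begin{definition}
A rate $\lambda$ is stable if both queues have stationary distributions. The per
node throughput capacity is the supremum of the stable rates.
\end{definition}

We treat the capacity first, because its proof also normalizes $\by$.

\begin{theorem}\label{capacity}
Under (A1) and (A2), a rate $\lambda$ is stable if and only if $\lambda<\mu$,
where
\[
\mu=\min\Bigl\{p_b,\ \Bigl(\sum_{j=1}^{n-1}\frac{p_c(j)}{p_r(j)}\Bigr)^{-1}\Bigr\}.
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{source} and~\ref{invariant}, it suffices to show for
$\lambda<p_b$ that $\by$ has finite mass exactly when $\eta<1$. We have
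\begin{equation}\label{recursion}
\by_1\bM=\bB_0,\qquad \by_{l+1}\bM=\by_l\bA_0\quad(l\ge1).
\end{equation}
Put $w_0=\gamma$ and $w_l=\by_l\bA_0\bh\ge0$ for $l\ge1$. Multiplying
\eqref{recursion} by $\bh$ and using \eqref{key}, we get
\begin{equation}\label{telescope}
(1-\eta)\,\by_{l+1}\one=w_l-w_{l+1}\qquad(l\ge0).
\end{equation}
If $\eta<1$, telescoping bounds $\sum_{l\ge1}\by_l\one$ by $\gamma/(1-\eta)$.
Conversely, if this sum is finite, then $w_l\to0$. Hence
$(1-\eta)\sum_{l\ge1}\by_l\one=\gamma>0$, and so $\eta<1$.
\end{proof}

We now come to the main theorem. Equations \eqref{delay} and \eqref{matrix} are
the formulas of \cite[Theorem~2]{Gao}, and \eqref{scalar} is an addition.

\begin{theorem}\label{delaytheorem}
Under (A1) and (A2), for every $\lambda<\mu$,
\begin{equation}\label{delay}
\E(T_e)=\frac{\overline L_1+\overline L_2}{\lambda},
\end{equation}
where
\begin{equation}\label{matrix}
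\overline L_1=\frac{\lambda-\lambda^2}{p_b-\lambda},\qquad
\overline L_2=\frac{\by_1(\bI-\bR)^{-2}\one}{\phi},\qquad
\phi=y_0+\by_1(\bI-\bR)^{-1}\one .
\end{equation}
Here $\bR=\bA_0(\bI-\bA_1-\bA_0\one\bv)^{-1}$, and $[y_0,\by_1]$ is any nonzero
solution of \eqref{boundary}. Moreover,
\begin{equation}\label{scalar}
\overline L_2=\frac{1}{1-\eta+\gamma}\Biggl\{\gamma+\sum_{j=1}^{n-1}
\frac{p_b^-(j)}{p_r(j)^2}
\Bigl(p_0(j)+\frac{\lambda\gamma}{1-\eta}\,p_c(j)\Bigr)\Biggr\}.
\end{equation}
\end{theorem}

\begin{proof}
Scaling does not change $\overline L_2$, so take $y_0=1$. The series
$\sum_k\by_1\bR^k$ converges by the preceding proof, and $\by_1>0$. Hence
$\sum_k\bR^k$ converges entrywise. Its sum is $(\bI-\bR)^{-1}$, and its square
is $\sum_{l\ge1}l\bR^{l-1}$. Thus $\phi$ is the mass of $\by$, and
$\overline L_2$ is the stationary mean of $L(t)$. By Lemma~\ref{source},
$\overline L_1$ is the stationary mean of $X(t)$.

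Equation \eqref{delay} is now Little's law, by the usual sample path argument
\cite{Stidham}. The time average of $N(t)=X(t)+L(t)$ tends to
$\overline L_1+\overline L_2$, so $N(t)/t\to0$. The numbers of packets generated
and received by slot $t$ are therefore both $\lambda t+o(t)$. Packets are
received in order, and $\sum_{t'\le t}N(t')$ lies between the total delay of
those received and the total delay of those generated. Dividing by $\lambda t$
proves \eqref{delay}.

For \eqref{scalar}, let $\bu=\sum_{l\ge1}\by_l$. Summing \eqref{telescope} gives
$(1-\eta)\sum_{k>l}\by_k\one=w_l$. We take $l=0$, and also sum over all $l\ge0$,
to obtain
\[
\phi-1=\bu\one=\frac{\gamma}{1-\eta},\qquad
(1-\eta)\,\phi\,\overline L_2=\gamma+\bu\bA_0\bh .
\]
Summing \eqref{recursion} gives $\bu(\bM-\bA_0)=\bB_0$. By \eqref{M}, this says
that $u_j\,p_r(j)=p_0(j)+\lambda(\bu\one)p_c(j)$. Substituting these values of
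$u_j$ yields \eqref{scalar}.
\end{proof}

\begin{remark}
The analysis of $\bQ$ used only \eqref{marginals} and the positivity in
Lemma~\ref{probabilities}. It applies unchanged to any other transition
probabilities with these properties.
\end{remark}

\section{Comparison with the Protocol}\label{scope}
Lemma~\ref{source} does not imply (A1). In the protocol, deliveries are
correlated with all broadcast opportunities of $S$, including the unused ones,
which $d(t)$ does not record. The next result shows that this can change the
mean delay. It concerns $\alpha=m$, which holds for example when $\Delta=1$ and
$m=8$. It also requires $\mu<p_b$, which holds for all $q$ close to $1$, because
$p_b$ is proportional to $q$, $p_r$ is proportional to $1-q$, and $p_c$ does not
depend on $q$.

\begin{proposition}\label{gap}
Suppose that $\alpha=m$ and $\mu<p_b$. Run the protocol of Section~\ref{models}
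from an empty network, without imposing (A1) and (A2). Let $T_i$ be the delay of
the $i$th packet of $S$, and let $F(\lambda)$ be the right side of
\eqref{delay}. Then
\[
\liminf_{\lambda\uparrow\mu}\ (1-\lambda/\mu)
\Bigl(F(\lambda)-\sup_i\E T_i\Bigr)\ge1 .
\]
\end{proposition}

\begin{proof}
Put $s=\sum_jp_c(j)/p_r(j)=1/\mu$ and $s_2=\sum_jp_c(j)/p_r(j)^2$, so that
$\eta=\lambda/\mu$. Since $K=1$, we have $p_b^-(j)=\lambda$. As
$\lambda\uparrow\mu$, $\overline L_1$ stays bounded and $\gamma$ has a positive
limit. Hence \eqref{scalar} gives
\begin{equation}\label{heavy}
(1-\eta)F(\lambda)\to s_2/s .
\end{equation}

Let packet $i$ be generated in slot $t_i$, broadcast in slot $t_i+\tau_i$ with
$j_i$ copies, and received in slot $c_i$, with $c_0=0$. Let $Z_i$ be the number
of slots it spends at the head of the network-queue. If $D$ accepts it directly
from the broadcast, let $Z_i$ instead be a fresh geometric variable on
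$\{1,2,\dots\}$ with parameter $p_r(j_i)$. In both cases
\begin{equation}\label{lindley}
c_i\le\max\{t_i+\tau_i,\ c_{i-1}\}+Z_i .
\end{equation}

At most one node transmits in a slot. Given that $S$ broadcasts, no relay
delivers, and the copy number and the indicator that $D$ is covered have a fixed
joint law. These pairs may thus be drawn in advance, i.i.d.\ and independently
of the $t_i$. Given the pairs and the $t_i$, each slot with packet $i$ at the
head delivers it with probability $p_r(j_i)$, whatever happened before. So the
$Z_i$ are i.i.d.\ mixtures of geometric variables, independent of the $t_i$,
with $\E Z_i=s$ and $\E Z_i^2=2s_2-s$.

Let $\delta=1/\lambda-s=(1-\eta)/\lambda$, which we may take below $1$, and put
$\xi_l=Z_l+\delta^2-(t_{l+1}-t_l)$. Iterating \eqref{lindley} gives
\begin{equation}\label{split}
T_i\le Z_i+\max_{k\le i}\{\tau_k-\delta^2(i-k)\}
      +\max_{k\le i}\sum_{l=k}^{i-1}\xi_l .
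\end{equation}
The $\xi_l$ are i.i.d.\ with mean $-\delta(1-\delta)$, and
\[
\Var\xi_l=2s_2-s-s^2+(1-\lambda)/\lambda^2\to2(s_2-s).
\]
Kingman's inequality \cite{Kingman} states that a random walk from $0$ with
i.i.d.\ steps $\xi$ of negative mean and finite variance has expected supremum
at most $\Var\xi/(2|\E\xi|)$. The last term of \eqref{split} therefore has mean
at most $(s_2-s+o(1))/\delta$, uniformly in $i$.

For the middle term, note that $\tau_{k+1}=(\tau_k-(t_{k+1}-t_k))^++V$, where
$V$ is an independent geometric variable with parameter $p_b$. This monotone
recursion preserves the geometric law with parameter
$\theta=(p_b-\lambda)/(1-\lambda)$. Indeed, under that law the positive part is
$0$ with probability $\theta/p_b$ and geometric$(\theta)$ otherwise, and the
claim follows on multiplying generating functions. This law stochastically
dominates $\tau_1$, and hence every $\tau_k$. Since $\theta\ge p_b-\mu>0$, we
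have $\E\exp(\kappa\tau_k)\le C$ for some $\kappa,C>0$ independent of $k$ and
$\lambda$. By Jensen's inequality, the middle term has mean at most
\[
\kappa^{-1}\log\Bigl(C\sum_{l\ge0}\exp(-\kappa\delta^2l)\Bigr)
=O\bigl(\log(1/\delta)\bigr).
\]
Multiplying \eqref{split} by $1-\eta=\lambda\delta$ gives
$\limsup(1-\eta)\sup_i\E T_i\le s_2/s-1$. Together with \eqref{heavy}, this
proves the proposition.
\end{proof}

By Fatou's lemma, the long-run average delay of the protocol cannot equal
$F(\lambda)$ in this setting when $\lambda$ is close to $\mu$. The gap certified
here is asymptotically a fraction $s/s_2\le\mu$ of $F(\lambda)$. It does not
conflict with the good agreement with simulation found in \cite{Gao}, whose
capacity experiments have $\mu<10^{-3}$.

\section{Conclusion}\label{conclusion}
In the Markov model given by (A1) and (A2), the delay and capacity theorems of
\cite{Gao} follow from node symmetry, the two identities \eqref{key} and a
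telescoping sum. The delay can then be evaluated without inverting a matrix. For
the protocol itself the formula is not exact in general, by
Proposition~\ref{gap}, and we have not proved an upper bound on its error.

\appendix
\section{Proof of Lemma~\ref{probabilities}}\label{appendix}
The positions, transmitters, choices and receivers in a slot do not depend on
the queues, and their joint law is invariant under relabeling the nodes. We may
therefore compute the probability that a given active cell hosts some
transmission, and divide it equally among the possible participants. Coverages
of active cells are disjoint, so the contributions of different cells add.

\textbf{Calculation of $p_b$:} An active cell is occupied with probability
$1-e_1$. Its transmitter is then $S$ with probability $1/n$. Multiply by $Kq$.

\textbf{Calculation of $p_r(j)$:} Call an active cell \emph{linked} if it is
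occupied and its coverage contains at least two nodes. This has probability
$1-e_1-z_9$. If its transmitter chooses packet-delivery, then $j$ of the
$n(n-1)$ equally likely transmitter--receiver pairs deliver the requested packet
to $D$. Multiply by $K(1-q)$.

\textbf{Calculation of $p_b^+(j)$:} Take one of the $K(K-1)$ ordered pairs of
active cells. The first is empty and the second linked with probability
$e_1-e_2-z_{10}$. Subtracting this from $1-e_1-z_9$ gives the probability that
the first is occupied and the second linked. Their transmitters choose
packet-broadcast and packet-delivery, respectively, with probability $q(1-q)$.
Of the $n(n-1)(n-2)$ triples of broadcaster, sender and receiver, $j-1$ consist
of $S$, a relay with a copy, and $D$. Finally, $S$ has a packet with probability
$\lambda/p_b$.

\textbf{Calculation of $p_c(j)$ and $p_0(j)$:} Fix a set of $k$ nodes containing
$S$. There are $(9^k-8^k)(m^2-9)^{n-k}$ placements in which a given active cell
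is occupied and exactly these nodes lie in its coverage. Each of the $k$ nodes
is then equally likely to be the transmitter. So $g(k)$ is the probability that
$S$ is a transmitter, chooses packet-broadcast and covers exactly this set. A
broadcast leaves $j$ copies when the set consists of $S$, some $j-1$ of the
$n-2$ relays, and possibly $D$. Allowing both cases for $D$ and dividing by
$p_b$ gives $p_c(j)$. Excluding $D$ and multiplying by $\lambda/p_b$ gives
$p_0(j)$.

\textbf{Calculation of $p_0(0)$:} Node $D$ is outside the coverage of a given
active cell with probability $1-9/m^2$. Given this, $S$ is the transmitter of
that cell with probability $\{1-(1-1/m^2)^{n-1}\}/(n-1)$. Multiplying by
$Kq\lambda/p_b$ gives $1-p_0(0)$.

\textbf{Positivity:} Since $m\ge4$, all the $g(k)$ are positive, and hence so
are $p_c(j)$ and $p_0(j)$. A delivery by $S$ itself excludes a broadcast by $S$,
so $p_f^+(j)>0$. A broadcast that covers $D$ excludes a delivery of an earlier
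packet to $D$, so $p_b^-(j)>0$.\qed

\end{document}
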